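# An exact transition for low-rank tomography with randomly missing Pauli coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $d=2^n$, fix a rank $r$, and let $r_0$ be the largest power of two not exceeding $r$. Reveal the $n$-qubit Pauli coefficients in uniformly random order. We prove that, with probability tending to one as $n\to\infty$, three things happen at the same step. An explicit family of pairs of stabilizer states becomes distinguishable, all states of rank at most $r$ become distinguishable from one another, and each of them becomes distinguishable from every state of arbitrary rank. The transition therefore depends on $r$ only through $r_0$. It occurs after $(\ln2+o(1))\,r_0n^22^n$ coefficients, with Gumbel fluctuations of order $d$. At that step the inverse Frobenius constants of both tomography tasks are $(1+o(1))\sqrt{d/(2r_0)}$. We also show, for all $n$ and $r<d$, that any set of fewer than $d/(2r_0)$ coefficients can be erased, and we classify the failing sets of exactly that size. All results concern qubits, and the random results require fixed $r$.

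## 1 Problem, normalization and earlier work

Eriksson [1] considered one pattern of four missing cyclic Weyl coefficients. He found the rank at which identification fails and the divergence of the inverse constant near that rank. He also found that admitting competitors of arbitrary rank does not move the threshold. Other patterns, large reductions in the number of coefficients, and the optimal constant against arbitrary competitors were left open. We study these questions for the qubit Weyl system, mainly for typical patterns in which almost every coefficient is missing.

Label the Hermitian Pauli matrices $P_w$ by $G=\mathbb F_2^{2n}$. Orthogonality in $G$ refers to the symplectic form, so orthogonal labels have commuting matrices. A *Lagrangian* is a maximal isotropic subspace. Its joint eigenvectors form a basis of stabilizer vectors. Write $\widehat H(w)=\operatorname{Tr}(HP_w)$, so that
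$$\sum_w|\widehat H(w)|^2=d\|H\|_F^2,\qquad |\widehat H(w)|\le\|H\|_1,\qquad \sum_wP_wHP_w=d\operatorname{Tr}(H)I. \tag{1}$$

For $E\subseteq G$, let $Q_E$ be the Frobenius-orthogonal projection onto $\operatorname{span}\{P_w:w\in E\}$. If $\Omega$ is the set of retained labels, put
$$C(\Omega,r)=\sup_{\operatorname{rank}\rho,\ \operatorname{rank}\sigma\le r}\frac{\|\rho-\sigma\|_F}{\|Q_\Omega(\rho-\sigma)\|_F},\qquad B(\Omega,r)=\sup_{\operatorname{rank}\rho\le r}\frac{\|\rho-\sigma\|_F}{\|Q_\Omega(\rho-\sigma)\|_F}.$$
Here $\rho\ne\sigma$ are density matrices. Finiteness of $C$ is rank-$r$ *completeness*, and finiteness of $B$ is rank-$r$ *strict-completeness* [2, 3]. Up to scale, the differences appearing in $B$ are the nonzero traceless Hermitian matrices with $n_+\le r$, where $n_+$ counts positive eigenvalues.

Let $r_0$ be the power of two with $r_0\le r<2r_0$, and set
$$K=\frac d{2r_0},\qquad \ell=\ln d,\qquad \Lambda=\frac{\ell^2}{2\ln2}.$$
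A *stabilizer set* is a coset $v+V$, where $V$ is an isotropic subspace of size $K$ and $v\in V^\perp\setminus V$. If $\Pi$ is a joint eigenprojection of $V$, we call $D=\pm P_v\Pi$ a *stabilizer difference*. It is the difference of two mutually orthogonal projections of rank $r_0$. Its coefficients are $\pm2r_0$ on $v+V$ and zero elsewhere.

A stabilizer set is the complement of a hyperplane in an isotropic subspace of dimension $e=n-\log_2r_0$. The number of these sets is therefore
$$N=(2^e-1)\prod_{i=0}^{e-1}\frac{4^{n-i}-1}{2^{e-i}-1},$$
and $\ln N=\Lambda+O(n)$ for fixed $r$. Let $h(\Omega)$ be the minimum of $|\Omega\cap A|$ over stabilizer sets $A$. Testing on stabilizer differences gives
$$B(\Omega,r)^{-2}\le C(\Omega,r)^{-2}\le h(\Omega)/K. \tag{2}$$

Gross [4] used stabilizer states to show that order $d\log d$ coefficients are necessary for pure states. Liu [5] proved that $O(rd\log^6d)$ random coefficients recover all rank-$r$ matrices. Optimal pure-state sets for two and three qubits appear in [6], and agreement between the two notions of completeness was observed numerically in [7]. Li, Sun and Zeng [8] proved this agreement for pure states when $n=3$ or when the missing observables commute. For $n=3$ their criterion is precisely $h(\Omega)\ge1$.

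Several ideas below have precedents. Błasiok et al. [9] found missed subspaces for subsampled Hadamard matrices by a second-moment argument. Burstein, Iosevich and Krause [10] obtained an upper bound of matching order by entropic descent. Section 4 combines descent of this kind with sample compression and the online state learner of [11]. The halving argument in Section 3 is related to Meshulam's induction [12], and Section 5 uses the fourth-moment Pauli projector studied in [13]. The contribution claimed here is the exact coincidence of the transitions at every fixed rank, their dependence on $r_0$ alone, and the constants at the transition.

## 2 The transition and the worst-case threshold

Order $G$ uniformly at random, and let $\Omega_m$ consist of the first $m$ labels. Let $T_r$ be the first $m$ with $h(\Omega_m)\ge1$.

**Theorem 1 (Random erasures).** *Fix $r\ge1$ and let $n\to\infty$.*

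*(i) For each $\delta>0$ there is $c=c(r,\delta)>0$ such that, with probability tending to one, simultaneously for all $m$,*
$$\frac{\min\{(1-\delta)h(\Omega_m),\,cn^2\}}K\le B(\Omega_m,r)^{-2}\le C(\Omega_m,r)^{-2}\le\frac{h(\Omega_m)}K. \tag{3}$$
*In particular, with probability tending to one, completeness and strict-completeness both first hold at step $T_r$. At that step both constants are $(1+o(1))\sqrt K$.*

*(ii) For each real $y$,*
$$\Pr\bigl[T_r\le2r_0d(\ln N+y)\bigr]\longrightarrow\exp(-e^{-y}).$$

*(iii) For fixed $x>1$ and $m=\lceil2xr_0d\ln N\rceil$, we have $B(\Omega_m,r)=O_{r,x}(d/\sqrt m)$ with probability tending to one.*

For example, the coefficient that completes the identification of rank-four states among themselves also makes every rank-seven state identifiable among all states, with probability tending to one. The order in (iii) is optimal for every set of $m$ labels. This follows from (2), since averaging gives $h(\Omega)\le mK/(d^2-1)$.

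**Theorem 2 (Arbitrary erasures).** *Let $n\ge1$ and $1\le r<d$. Suppose the missing set $E=G\setminus\Omega$ has $|E|\le K$. If $E$ is a stabilizer set, then $C(\Omega,r)=\infty$. Otherwise $B(\Omega,r)<\infty$.*

Section 3 proves a robust form of Theorem 2. Sections 4 and 5 limit the energy that a random pattern can miss. Section 6 combines these facts to show that every almost invisible difference is close to a multiple of a stabilizer difference.

## 3 Support, inertia and powers of two

Consider a sequence of pairs $(H,E)$, where $H$ is a matrix on some number of qubits and $E$ is a set of labels. The dimension $d$ may vary along the sequence or stay constant, but $r$ is fixed. Call the sequence *admissible* if
$$\|H\|_F=1,\qquad\sum_{w\notin E}|\widehat H(w)|^2=o(d),$$
and it has one of two types:

- (R) $H$ is a complex matrix of rank at most $2r$;
- (I) $H$ is Hermitian, $n_+(H)\le r$, and $\operatorname{Tr}H\ge-o(1)$.

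**Lemma 3 (Robust support bound).** *Every admissible sequence has $\liminf|E|/d\ge1/(2r_0)$. If it has type (I) and $|E|/d\to1/(2r_0)$, there are stabilizer differences $D$ with $\|H-D/\sqrt{2r_0}\|_F\to0$.*

*Proof.* Both types have $\|H\|_1\le2\sqrt r+o(1)$. Let $s_*$ be the infimum of the limits of $|E|/d$ over admissible sequences of either type. By (1) and the example of a stabilizer difference, $0<s_*\le1/(2r_0)$. A diagonal argument shows that the infimum is attained.

Take any admissible sequence with $|E|/d\to s_*$. It suffices to prove $s_*=1/(2r_0)$, and the asserted approximation along a subsequence. We pass to subsequences freely. A subset of $E$ carries $o(d)$ of the sum $\sum|\widehat H|^2$ if and only if it has $o(d)$ elements. One direction follows from (1). The other follows from minimality, because such a subset can be deleted.

For $q\in G$ put
$$E_q^0=E\cap q^\perp,\qquad E_q^1=E\setminus q^\perp,\qquad f(q)=\frac{|E_q^0|-|E_q^1|}{|E|}.$$
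Fourier inversion gives
$$Q_EH=\frac{|E|}{d^2}\sum_qf(q)P_qHP_q. \tag{4}$$

If $q\ne0$, a Clifford conjugation takes $P_q$ to the Pauli $Z$ on the first qubit. Write $H$ as a $2\times2$ block matrix. The diagonal blocks depend only on coefficients in $q^\perp$, and the other blocks only on the remaining coefficients. Up to Frobenius error $o(1)$, these blocks therefore involve at most $|E_q^0|$ and $|E_q^1|$ labels, respectively. Their dimension is $d/2$. Hence, whenever a normalized block is admissible, minimality gives
$$|E_q^i|\ge(\tfrac12-o(1))|E| \tag{5}$$
for the corresponding $i$. We may choose $q$ arbitrarily along the sequence, so the resulting estimates are uniform in $q$.

*Reduction of type (I) to type (R).* Suppose first that $\min_q|E_q^0|/d$ stays bounded away from zero. Then one normalized diagonal block has type (I). Indeed, both blocks have $n_+\le r$. If both norms stay away from zero, choose the block of larger trace. If one norm tends to zero, that block has trace at most $o(1)$, and we choose the other.

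Thus (5) gives $f(q)\ge-o(1)$ for all $q$. Write $H=H_+-H_-$, and let $\Pi_+$ project onto the range of $H_+$. Equations (1) and (4) yield
$$\operatorname{Tr}H_+=\operatorname{Tr}(\Pi_+Q_EH)+o(1)\le\frac{r|E|}d\operatorname{Tr}H_++o(1).$$
Since $\operatorname{Tr}H_+\ge\frac12-o(1)$, we obtain $s_*\ge1/r>1/(2r_0)$, a contradiction.

We may therefore assume $|E_q^0|=o(d)$ for some choice of $q$. Then $H$ is within $o(1)$ of $(H-P_qHP_q)/2$, whose spectrum is symmetric about zero. By the Hoffman–Wielandt inequality and $n_+(H)\le r$, the matrix $H$ is within $o(1)$ of one of rank at most $2r$. This gives a type (R) sequence with the same $E$.

*Structure in type (R).* Every block whose norm stays away from zero is now admissible after normalization. By (5), $f(q)$ lies within $o(1)$ of $\{0,1,-1\}$, uniformly in $q$.

The set $\Gamma=\{q:|f(q)|>1/2\}$ indexes the characters that are almost constant on $E$. It is thus eventually a subgroup, on which $\operatorname{sign}f$ is a character. That character defines a coset $A=v+V$ of $V=\Gamma^\perp$, with
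$$Q_AH=\frac1{|\Gamma|}\sum_{q\in\Gamma}\operatorname{sign}f(q)\,P_qHP_q,\qquad \frac{|E\cap A|}{|E|}=\frac1{|\Gamma|}\sum_{q\in\Gamma}|f(q)|=1-o(1).$$
In particular $\|H-Q_AH\|_F\to0$.

A singular value decomposition and Cauchy–Schwarz give $\sum_q|\operatorname{Tr}(H^\dagger P_qHP_q)|\le d\|H\|_1^2$. Pair (4) with $H$, and round each $f(q)$ to $0$ or $\pm1$. The result is $1=|E|/|A|+o(1)$. Since $|A|/d$ is a power of two, it eventually equals $s_*$.

After a Clifford conjugation, $V$ consists of the diagonal Paulis on $a$ qubits times all Paulis on $b$ further qubits. The singular values of $Q_AH$ consequently have multiplicities divisible by
$$2^{n-a-b}=2^b/s_*\ge2r_0.$$
But $Q_AH$ has norm tending to one and is within $o(1)$ of rank at most $2r<4r_0$. This forces $b=0$ and $s_*=1/(2r_0)$. It also forces all singular values after the first $2r_0$ to have square sum $o(1)$. Hence $H=zP_v\Pi+o(1)$ in Frobenius norm, for a scalar $z$ and a joint eigenprojection $\Pi$ of $V$.

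Finally, suppose the original sequence had type (I). The projections $P_v\Pi P_v$ and $\Pi$ are equal or orthogonal. Hermiticity therefore gives $v\in V^\perp$ and $\operatorname{Im}z\to0$. If $v\in V$, then $H$ is close to $\pm\Pi/\sqrt{2r_0}$. The positive sign contradicts $n_+\le r$. The negative sign contradicts $\sqrt r\|H_+\|_F\ge\operatorname{Tr}H_+\ge\frac12-o(1)$. So $v\notin V$. ∎

*Proof of Theorem 2.* The first assertion follows from (2). If $B(\Omega,r)=\infty$, compactness supplies a traceless Hermitian $H$ supported in $E$, with $\|H\|_F=1$ and $n_+(H)\le r$. Apply Lemma 3 to the constant sequence $(H,E)$. It shows that $|E|=K$ and that $H$ is a multiple of a stabilizer difference, whose support must be $E$. ∎

## 4 What a random pattern can miss

In Sections 4–6, $\Omega$ contains each label independently with probability $p$, where $pK=\Lambda+O(n)$. Implicit constants may depend on the fixed parameters, except that those in $O(\eta)$ are absolute.

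Fix a small $\eta>0$ and $0<\epsilon_0\le1$. Put $\epsilon_j=\epsilon_0(1-\eta)^j$ up to the first index $J=O(n)$ with $\epsilon_J\le1/d$. Set $\epsilon_{J+1}=0$ and $\omega_j=\epsilon_j^2-\epsilon_{j+1}^2$.

A *chain* is a sequence $U_0\subseteq\dots\subseteq U_J\subseteq G$. It is *thin* if $|U_j|\le nd/\epsilon_j^2$ for all $j$. Its height at $w$ is $u_w=\max\{\epsilon_j:w\in U_j\}$, or zero if $w\notin U_J$. For probability distributions $\nu,\pi$ on chains, define
$$\operatorname{cost}(\nu\mid\pi)=\sum_j\omega_j\operatorname{KL}(\nu_{\le j}\,\|\,\pi_{\le j}),$$
where the subscript denotes the law of $(U_0,\dots,U_j)$.

Our chains will be built from choices made in stages $0,\dots,J$. Call the logarithm of the ratio of a choice's probabilities under $\nu$ and $\pi$ its *length*. By the chain rule and data processing, the cost is at most the expected sum of the lengths, with weight $\epsilon_j^2$ for choices made at stage $j$.

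**Lemma 4 (Missed energy is bounded by cost).** *Fix $\zeta,\theta>0$ and, for each $n$, a distribution $\pi$ independent of $\Omega$. With probability tending to one, every Hermitian $H$ with $\|H\|_1\le1$ and every distribution $\nu$ on thin chains satisfy*
$$(1-\eta)^2(1-e^{-\theta})\,p\,\mathbb E_\nu\sum_w\min\Bigl(u_w,\frac{|\widehat H(w)|}\zeta\Bigr)^2\le\operatorname{cost}(\nu\mid\pi)+\frac{16\theta}{\zeta^2}\sum_{w\in\Omega}\widehat H(w)^2+O(n\log n).$$

*Proof.* Given $H$, $\Omega$ and a chain drawn from $\nu$, we approximate $\widehat H$ in stages. Maintain a Hermitian matrix $M$, initially zero, and a set $F$, initially empty. Let $g_w$ be the Pauli coefficients of $(e^M-e^{-M})/\operatorname{Tr}(e^M+e^{-M})$.

At stage $j$, put $\delta_j=\zeta\epsilon_j/4$ and let $X=\{w\in U_j:|\widehat H(w)-g_w|>\delta_j\}$. Repeat the following rule.

1. If $|X|>|U_j|/n^4$, choose $w$ uniformly in $X$.
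2. Otherwise, if $|(X\cap\Omega)\setminus F|>p|U_j|/n^4$, choose $w$ uniformly in that set and add it to $F$.
3. Otherwise end the stage.

After either kind of choice, add $\delta_j\operatorname{sign}(\widehat H(w)-g_w)P_w$ to $M$.

The function $\ln\operatorname{Tr}(e^M+e^{-M})-\operatorname{Tr}(HM)$ is nonnegative and starts at $\ln2d$. Its second derivative along $P_w$ is at most one, so each move lowers it by at least $\delta_j^2/2$. If stage $j$ has $t_j$ moves, then
$$\sum_j\epsilon_j^2t_j\le32\zeta^{-2}\ln2d. \tag{6}$$

A *record* through stage $j$ lists $U_0,\dots,U_j$ and the kinds, signs and labels of the moves. It determines the current $F$ and the set
$$W_j=\{w\in U_j\setminus F:|g_w|\ge2\delta_j\}$$
at the end of the stage. Define a reference law $\pi'$ on records, independent of $H$ and $\Omega$. It draws the chain from $\pi$, and chooses uniformly among the three actions, the two signs and the labels of the current $U_j$. It ends the stage if $U_j$ is empty. Since $W_j\cap F=\emptyset$,
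$$\mathbb E_\Omega\sum_{\text{records}}\pi'(\text{record})\,p^{-|F|}\mathbf 1_{F\subseteq\Omega}\exp\bigl((1-e^{-\theta})p|W_j|-\theta|W_j\cap\Omega|\bigr)\le1.$$
By Markov's inequality, with probability $1-O(1/n)$ the sum inside this expectation is at most $n^2$ for every $j$. Fix such an $\Omega$.

Relative to the measure $\pi'p^{-|F|}$, every move of our procedure has length at most $\ln(6n^4)$. Jensen's inequality therefore gives
$$\mathbb E\bigl[(1-e^{-\theta})p|W_j|-\theta|W_j\cap\Omega|\bigr]\le\operatorname{KL}(\nu_{\le j}\|\pi_{\le j})+O(\log n)\,\mathbb E\sum_{i\le j}(t_i+1). \tag{7}$$

At the end of the stage, every $w\in U_j$ with $|\widehat H(w)|\ge\zeta\epsilon_j$ lies in $W_j\cup X\cup F$. Every $w\in W_j\setminus X$ has $|\widehat H(w)|\ge\delta_j$. Multiply (7) by $\omega_j$ and sum. The exceptions in $X$ contribute $O(1)$, by the stopping rule and thinness. Those in $F$, together with the last term of (7), contribute $O(n\log n)$ by (6). The proof is finished by
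$$\sum_j\omega_j\mathbf 1_{\epsilon_j\le y}\le y^2\quad(y\ge0),\qquad \sum_j\omega_j\mathbf 1_{\epsilon_j\le y}\ge(1-\eta)^2y^2-d^{-2}\quad(0\le y\le\epsilon_0).\qquad∎$$

## 5 Locating the small coefficients of a state

To reach every $r<2r_0$, we must locate the small coefficients of a state at cost below $\Lambda/2$. The construction below has cost about $\frac4{13}\ell^2$, and
$$\frac4{13}<\frac13<\frac1{4\ln2}. \tag{8}$$
One source of the saving is that labels can be described four at a time.

### 5.1 Repeated quadruples

**Lemma 5.** *Let $\tau\ge0$ with $\operatorname{Tr}\tau\le1$. Suppose $|\widehat\tau|\ge\epsilon>0$ on a nonempty set $A$, and put $q=\epsilon^{12}|A|^5/d^4$. Let $Z\subseteq G$ have $|Z|\le q/12$. Then there are $w_1,\dots,w_4\in A$, with pairwise sums outside $Z$, such that $\{w_1,\dots,w_4\}+y\subseteq A$ for at least $q/2$ labels $y$.*

*Proof.* The matrix $Y=\sum_{w\in A}\operatorname{sign}\widehat\tau(w)P_w$ has a unit eigenvector $\phi$ with eigenvalue $\lambda\ge\epsilon|A|$. Hölder's inequality gives $\sum_w\langle\phi,P_w\phi\rangle^4\ge\lambda^4/|A|^3$.

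The matrices $P_y^{\otimes4}$ form a group, so their sum is positive semidefinite. Also $Y^2\ge\lambda^2\phi\phi^\dagger$, and this order is preserved by fourth tensor powers. With $R(y)=|A\cap(A+y)|$, we obtain
$$d^4\sum_yR(y)^4\ge\sum_y\bigl(\operatorname{Tr}Y^2P_y\bigr)^4\ge\lambda^8\sum_y\langle\phi,P_y\phi\rangle^4\ge\epsilon^{12}|A|^9.$$
There are thus at least $q|A|^4$ tuples $(w_1,\dots,w_4,y)$ with all $w_i$ and $w_i+y$ in $A$. At most $6|Z|\sum_yR(y)^3\le6|Z||A|^4$ of them have a pairwise sum in $Z$. Discard those and average over the quadruples. ∎

### 5.2 Descent at several temperatures

**Lemma 6 (An inexpensive chain).** *Let $1/\eta$ be a sufficiently large integer, and let $\epsilon_0=\eta^4/4$. For large $n$ there is a distribution $\pi$ with the following property. Every $\tau\ge0$ with $\operatorname{Tr}\tau\le1$ has a distribution $\nu$ on thin chains with*
$$\operatorname{cost}(\nu\mid\pi)\le\bigl(\tfrac4{13}+O(\eta)\bigr)\ell^2.$$
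*For each chain in its support, the labels with $|\widehat\tau(w)|<\epsilon_0$ and $u_w<(1-\eta)|\widehat\tau(w)|$ contribute $O(d/n)$ to $\sum_w\widehat\tau(w)^2$.*

*Proof.* **The potential.** Put $\Delta=\eta^2\ell$ and use the temperatures $\kappa\in\{\eta\ell,\eta\ell+\Delta,\dots,\ell\}$. At stage $j$, write $\epsilon=\epsilon_j$ and $\alpha=\ln\epsilon^{-2}\le3\ell$. Define
$$s(\kappa)=\max\Bigl\{\kappa+\alpha,\ \min\bigl(4\kappa-\alpha,\tfrac{13}4\kappa\bigr)-14\eta\ell\Bigr\},\qquad b(\kappa)=\int_0^\kappa s(t)\,dt.$$
The first expression attains the maximum exactly on an interval $[0,\kappa_1]$, where $\kappa_1\ge\max(2\alpha/3,\,6\eta\ell)$. On that interval $\partial_\alpha s=1$. Beyond it, $\partial_\alpha s$ is $-1$ where $\kappa<4\alpha/3$ and zero elsewhere. Hence $b(\kappa)$ is nondecreasing in $\alpha$.

We maintain a traceless Hermitian matrix $M$, initially zero, and put
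$$\rho_\kappa=\exp\frac{M-\mu-b(\kappa)}\kappa,\qquad \Phi(M)=\min_{\mu\in\mathbb R}\Bigl(\mu+\sum_\kappa\kappa\operatorname{Tr}\rho_\kappa\Bigr)-\operatorname{Tr}(\tau M).$$
Always take the minimizing $\mu$, for which $\rho=\sum_\kappa\rho_\kappa$ has trace one. Passing to the next stage cannot increase $\Phi$.

Comparison with $\alpha=0$ gives $b(\kappa)\ge\frac{13}8\kappa^2-14\eta\ell\kappa$. At $M=0$, the trial value $\mu=\frac2{13}(1+14\eta)^2\ell^2$ therefore makes each $\operatorname{Tr}\rho_\kappa$ at most one. In the other direction, $\rho_{\eta\ell}\le I$ implies
$$M-\mu\le b(\eta\ell)\le4\eta\ell^2. \tag{9}$$
Since $\operatorname{Tr}(\tau M)\le\lambda_{\max}(M)$, we have $\Phi\ge-4\eta\ell^2$. The total decrease available is thus at most
$$\bigl(\tfrac2{13}+O(\eta)\bigr)\ell^2. \tag{10}$$

Stahl's theorem [14] says that, for Hermitian $X,Y$, the function $t\mapsto\operatorname{Tr}e^{X+tY}$ equals $\int e^{tu}\,dm(u)$ for a positive measure $m$ on $[-\|Y\|,\|Y\|]$. Apply $e^u\le1+u+\frac12u^2e^{|u|}$, keeping $\mu$ fixed. This gives
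$$\Phi(M+Y)\le\Phi(M)-\operatorname{Tr}\bigl((\tau-\rho)Y\bigr)+\sum_\kappa\frac{e^{\|Y\|/\kappa}}{2\kappa}\beta_\kappa(Y), \tag{11}$$
where, in an eigenbasis of $\rho_\kappa$ with eigenvalues $x_a$,
$$\beta_\kappa(Y)=\sum_{a,b}|Y_{ab}|^2\int_0^1x_a^tx_b^{1-t}\,dt\le\operatorname{Tr}(\rho_\kappa Y^2).$$

**Few labels affect a low temperature.** We claim that the current $M$ and stage determine sets $S_\kappa$ with
$$|S_\kappa|\le d\,e^{s(\kappa)+5\Delta},\qquad \beta_\kappa(P_w)=O(n^{-1/2})\quad(w\notin S_\kappa). \tag{12}$$
Take $S_\ell=G$. For $\kappa<\ell$, put $z=(b(\kappa+\Delta)-b(\kappa))/\Delta\le s(\kappa)+4\Delta$. An eigenvalue $e^{-z-t}$ of $\rho_\kappa$ corresponds to the eigenvalue $e^{-z-t\kappa/(\kappa+\Delta)}$ of $\rho_{\kappa+\Delta}$. The eigenvalues of $\rho_\kappa$ below $e^{-z-\sqrt n}$ therefore have sum at most $e^{-\eta^2\sqrt n}$.

Let $\Pi$ be the spectral projection of $\rho_\kappa$ for eigenvalues at least $e^{-z-2\sqrt n}$. Define
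$$S_\kappa=\{w:\operatorname{Tr}(\Pi P_w\rho_\kappa P_w)\ge n^{-1/2}\}.$$
The size bound follows from (1) and $\operatorname{rank}\Pi\le e^{z+2\sqrt n}$. For $w\notin S_\kappa$, split the terms of $\beta_\kappa(P_w)$ with $x_a\ge x_b$ into three groups.

- Terms with $x_a<e^{-z-\sqrt n}$ contribute at most $e^{-\eta^2\sqrt n}$.
- Terms with $x_b\ge e^{-z-2\sqrt n}$ contribute at most $n^{-1/2}$.
- In the remaining terms the integral is at most $x_a/\sqrt n$, so they contribute at most $n^{-1/2}$.

This proves (12).

**One move.** At stage $j$, let
$$A=\{w:|\widehat\tau(w)|\ge\epsilon,\ |\widehat\rho(w)|<\eta\epsilon\}.$$
Note that $0\notin A$. If $|A|<d/(n^2\epsilon^2)$, end the stage and put $U_j=U_{j-1}\cup\{w:|\widehat\rho(w)|\ge\eta\epsilon\}$, with $U_{-1}=\emptyset$.

Otherwise assign to each $w\in A$ the least $\kappa$ with $w\in S_\kappa$. Some value $\kappa$ is shared by a set $A'\subseteq A$ with $|A'|\ge d/(n^3\epsilon^2)$. We choose a batch of $k$ labels from $A'$ in one of two ways.

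*Single labels.* If $\kappa\le\kappa_1$ or $\alpha\ge(1-\eta)\ell$, choose one label uniformly from $A'$. Relative to the uniform distribution on $S_\kappa$, its length is at most
$$\min\{s(\kappa)+5\Delta,\,\ell\}-\alpha+O(\log n)\le(1+6\eta)\kappa.$$

*Quadruples.* In the other case, every $\kappa'\ge\kappa$ exceeds $\max(2\alpha/3,6\eta\ell)$. Hence
$$\frac{b(\kappa')-b(\eta\ell)}{\kappa'}\ge\Bigl(1-\frac{\eta\ell}{\kappa'}\Bigr)\Bigl(\alpha+\frac{\kappa'}2\Bigr)\ge\alpha+\eta\ell.$$
By (9), the matrix $\rho'=\sum_{\kappa'\ge\kappa}\rho_{\kappa'}$ has operator norm $O(\epsilon^2d^{-\eta})$. By (1), the set
$$Z=\{0\}\cup\{w:|\widehat{\rho'}(w)|\ge1/n\}$$
has at most $1+O(n^2\epsilon^2d^{1-\eta})$ elements. For $A'$, the quantity in Lemma 5 satisfies $q\ge d\epsilon^2/n^{15}$. Since $d\epsilon^2>d^\eta$, we have $|Z|=o(q)$.

Fix a quadruple from that lemma. Choose $\eta^{-2}$ of its translates inside $A'$, one after another. Each is chosen uniformly subject to all pairwise sums in the batch avoiding $Z$. At least $q/4$ translates are available each time, and the batch has $k=4\eta^{-2}$ labels.

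Describe the batch by the three differences $w_i+w_1$, at length $6\ell$, and by the first label of each translate. Relative to the uniform distribution on $S_\kappa$, each first label has length at most
$$\ln(4|S_\kappa|/q)\le s(\kappa)+\alpha+5\Delta+O(\log n)\le4\kappa.$$

The reference distribution $\pi$ makes the uniform choices just named. It also chooses uniformly the signs, the temperature, the kind of batch and whether to stop. It stops if a required set is empty. These rules do not depend on $\tau$. In both cases the whole move has length at most
$$(1+7\eta)k\kappa. \tag{13}$$

Now add $Y=\kappa\epsilon\sum_w\operatorname{sign}\widehat\tau(w)P_w$ to $M$, the sum being over the batch. Then $\operatorname{Tr}((\tau-\rho)Y)\ge(1-\eta)k\kappa\epsilon^2$. The choice of $\epsilon_0$ gives $\|Y\|/\kappa'\le\eta$ at every temperature.

By (12) and Cauchy–Schwarz, temperatures below $\kappa$ contribute $o(\kappa\epsilon^2)$ to the last sum in (11). The others contribute at most $\frac12e^\eta\kappa\epsilon^2(k+k^2/n)$, since for $k>1$ the pairwise sums avoid $Z$. So $\Phi$ falls by at least $(\frac12-2\eta)k\kappa\epsilon^2$.

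**Conclusion.** Every stage terminates. By (13), the weighted length of a move is at most $2+O(\eta)$ times the fall in $\Phi$. Together with (10), this proves the cost bound; the decisions to stop add $O(1)$. Equation (1) gives $|U_j|=O(d/\epsilon_j^2)$, so the chain is thin.

If $\epsilon_j\le|\widehat\tau(w)|<\epsilon_{j-1}$ and $w\notin U_j$, then $w$ belongs to the final set $A$ of stage $j$. Such labels contribute $O(d/n^2)$ per stage. Labels with $|\widehat\tau(w)|<\epsilon_J$ contribute at most one in total. ∎

## 6 Almost invisible differences

We use the stabilizer inverse theorem [15] in the following qualitative form. For every $\gamma>0$ there is $\gamma'>0$, independent of $n$, such that a unit vector $\phi$ with $\sum_w\langle\phi,P_w\phi\rangle^4\ge\gamma d$ has overlap at least $\gamma'$ with some stabilizer vector.

**Proposition 7.** *There are events $\mathcal G_n$, of probability tending to one, with the following property. For each $\gamma>0$ there is $c>0$ such that, for large $n$ and $\Omega\in\mathcal G_n$, every Hermitian $H$ with*
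$$\operatorname{Tr}H=0,\qquad n_+(H)\le r,\qquad\|H\|_1=1,\qquad\sum_{w\in\Omega}\widehat H(w)^2\le cn^2$$
*satisfies $\|H-D/(2r_0)\|_1\le\gamma$ for some stabilizer difference $D$.*

*Proof.* We shall use Lemma 4 for countably many choices of parameters and reference distributions. By diagonalization, choose $\mathcal G_n$ so that each instance holds on $\mathcal G_n$ for all large $n$.

Suppose the assertion fails for some $\gamma$. We obtain a sequence of counterexamples $H_n$, with $n\to\infty$, whose coefficients $c_w$ satisfy $\sum_\Omega c_w^2=o(n^2)$. Limits in this proof are taken along a fixed nonprincipal ultrafilter on that sequence.

**Three estimates.** For every fixed $\zeta>0$ the following hold.

(a) If $U$ is a union of boundedly many cosets of a Lagrangian, then
$$|\{w\in U:|c_w|\ge\zeta\}|\le(1+o(1))K.$$

(b) Let $\psi$ belong to the basis of a Lagrangian. Let $\phi$ be a unit vector whose largest coordinate in that basis tends to zero, and put $x_w=|\langle\phi,P_w\psi\rangle|$. Then
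$$\sum_{|c_w|\ge\zeta x_w}x_w^2=o(d).$$

(c) If $\tau\ge0$, $\operatorname{Tr}\tau\le1$ and $\sum_w\widehat\tau(w)^4=o(d)$, then
$$p\sum_{|c_w|\ge\zeta|\widehat\tau(w)|}\widehat\tau(w)^2\le(\tfrac13+o(1))\ell^2.$$

For (a), take $\epsilon_0=1$ and the constant chain $U_j=U$. There are $e^{\Lambda+O(n)}$ possible unions of a given number of cosets, so a uniform $\pi$ gives cost at most $\Lambda+O(n)$. Apply Lemma 4, and then let $\eta\to0$ and $\theta\to\infty$.

For (b), the function $x$ is constant on each coset of the Lagrangian, where it equals the modulus of one coordinate of $\phi$. Take $U_j=\{x\ge\epsilon_j\}$. Let $\pi$ choose a uniform Lagrangian and then list uniform cosets, tossing a coin to end each stage. Each coset has length $O(n)$, and the weights of the listed cosets sum to at most $\|\phi\|^2$. The cost is at most $\epsilon_0^2\Lambda+O(n)$. Apply Lemma 4 and let $\epsilon_0\to0$.

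For (c), labels with $|\widehat\tau|\ge\epsilon_0$ contribute $o(d)$. Apply Lemmas 4 and 6 with small $\eta$ and large $\theta$, and use (8).

**The limit operator.** Let $\mathcal H$ be the Hilbert ultraproduct of the spaces $\mathbb C^d$. Its vectors are bounded sequences, modulo those whose norm tends to zero. A sequence of matrices with bounded trace norm induces a trace-class operator on $\mathcal H$. The Hilbert–Schmidt norm of that operator is the limit of the Frobenius norms, because the singular values after the $k$th have square sum $O(1/k)$.

Let $H$ be induced by $H_n$. The positive parts have rank at most $r$, so
$$n_+(H)\le r,\qquad\operatorname{Tr}H_+=\tfrac12,\qquad\operatorname{Tr}H\ge0. \tag{14}$$

For a sequence $L$ of Lagrangians, let $\mathcal S_L$ be the closed span of all sequences of vectors from their bases. Squared overlaps between the bases of $L$ and $L'$ are $0$ or $2^{-k}$, where $k=n-\dim(L\cap L')$. Thus $\mathcal S_L=\mathcal S_{L'}$ if $k$ has a finite limit, and the two spaces are orthogonal otherwise. Let $\mathcal S_0$ be the orthogonal complement of all the spaces $\mathcal S_L$.

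**Each $\mathcal S_L$ is invariant under $H$.** Otherwise there are a basis sequence $\psi$ and a unit vector $\phi\perp\mathcal S_L$ with $|\langle\phi,H\psi\rangle|=2\zeta>0$. The coordinates of $\phi$ tend uniformly to zero. With $x$ as in (b), Pauli expansion gives $\sum|c_w|x_w\ge(2\zeta-o(1))d$.

Labels with $|c_w|<\zeta x_w$ contribute at most $\zeta d$ to this sum. The others contribute $o(d)$, by (b) and Cauchy–Schwarz. This is a contradiction. Hence $H$ is the orthogonal sum of its restrictions $H^L$ to the distinct spaces $\mathcal S_L$ and its restriction $H^0$ to $\mathcal S_0$.

**If $H^0\ne0$, then $\operatorname{Tr}H^0<0$.** Suppose not. For this step, rescale $H$ and $c$ so that $\operatorname{Tr}H^0_+=1\ge\operatorname{Tr}H^0_-$. Estimate (c) is unaffected, since it holds for every $\zeta$.

Choose unit representatives of the eigenvectors of $H^0$. Inserting them in the spectral sums of $H^0_\pm$ gives positive matrices of trace at most one, with coefficients $a^\pm_w$. The eigenvectors are orthogonal to every stabilizer sequence. The inverse theorem and the triangle inequality therefore give $\sum(a_w^\pm)^4=o(d)$.

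Let $a$ be whichever of $a^\pm$ has the larger value of $\xi=\lim d^{-1}\sum a_w^2$, and put $y=a^+-a^-$. Then
$$\xi\ge1/r,\qquad\Bigl|\sum a_wy_w\Bigr|=(\xi+o(1))d,\qquad\sum y_w^2\le(2\xi+o(1))d.$$

The operator $H-H^0$ is a Hilbert–Schmidt limit of finite combinations of matrix units in stabilizer bases. Each matrix unit involves only $d$ labels, and $a$ has square sum $o(d)$ on any $O(d)$ labels. Consequently $\sum|a_w||c_w-y_w|=o(d)$.

Let $W=\{w:|c_w|\ge\zeta|a_w|\}$. The complement of $W$ contributes at most $(\zeta\xi+o(1))d$ to $\sum|a_wy_w|$. Cauchy–Schwarz on $W$ now gives
$$p\sum_Wa_w^2\ge\bigl((1-\zeta)^2-o(1)\bigr)\frac{pd}{2r}\ge\bigl((1-\zeta)^2-o(1)\bigr)\frac\Lambda2.$$
For small $\zeta$, this contradicts (c) and (8).

**If $H^L\ne0$ and $\operatorname{Tr}H^L\ge0$, then $H^L$ is a limit of multiples of stabilizer differences.** Order the basis of $L$ by decreasing diagonal entry of $|H_n|$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the limits of these entries, so $\sum\lambda_i\le1$. Let $H_n^{(k)}$ be the compression of $H_n$ to the first $k$ basis vectors. A basis sequence whose position tends to infinity is annihilated by $H$. The operators induced by $H_n^{(k)}$ therefore converge to $H^L$ in trace norm as $k\to\infty$.

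The coefficients of $H_n^{(k)}$ lie in a union $U$ of at most $k^2$ cosets of $L$. In our basis, $Q_U$ keeps at most $k^2$ entries of each row and column and deletes the rest. Moreover $|(H_n)_{ij}|^2\le|H_n|_{ii}|H_n|_{jj}$. For any $k'>k$, the kept entries with an index beyond $k'$ thus have square sum at most $2k^2/k'$. Letting $k'\to\infty$ gives
$$\lim\|Q_UH_n-H_n^{(k)}\|_F^2\le2\sum_{i>k}\lambda_i.$$

Put $E=\{w\in U:|c_w|\ge k^{-2}\}$. By (a), $|E|\le(1+o(1))K$. Also
$$\lim\|H_n^{(k)}-Q_EH_n^{(k)}\|_F\le\frac1k+\Bigl(2\sum_{i>k}\lambda_i\Bigr)^{1/2}.$$
The right side tends to zero with $k$, and $n_+(H_n^{(k)})\le r$. After normalization, Lemma 3 therefore applies along diagonal sequences with $k\to\infty$. It shows that $H^L$ is a Hilbert–Schmidt limit of operators induced by sequences $zD_n$, where $z=\|H^L\|_{\mathrm{HS}}/\sqrt{2r_0}$ and the $D_n$ are stabilizer differences. In particular $\operatorname{Tr}H^L=0$ and $n_+(H^L)=r_0$.

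**Conclusion.** Every nonzero summand of $H$ has negative trace or is of the last kind. By (14), all are of the last kind. Since $r<2r_0$, there is exactly one, and $z=1/(2r_0)$.

The $2r_0$ eigenvalues of $H_n$ of largest modulus consequently account for $1-o(1)$ of its trace norm. Frobenius approximation by $D_n/(2r_0)$ then implies trace-norm approximation. This contradicts the choice of $H_n$. ∎

## 7 The critical window and convex reconstruction

*Proof of Theorem 1.* Give the labels independent uniform arrival times in $[0,1]$, and let $\Omega(p)$ contain those that have arrived by time $p$. This realizes the random order. For $p=O(n^2/d)$, we have $|\Omega(p)|=pd^2+o(d)$ with probability tending to one.

*Part (ii).* Take $p=(\ln N+y)/K$, and let $X$ count the stabilizer sets missed by $\Omega(p)$. Each is missed with probability $q=(1-p)^K$, so $\mathbb EX=Nq\to e^{-y}$. The events are increasing functions of independent erasures. For such events the Poisson approximation bound of [16, Chapter 2] gives
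$$d_{\mathrm{TV}}\bigl(X,\operatorname{Poisson}(Nq)\bigr)\le\operatorname{Var}X-Nq+2Nq^2=Nq^2+q^2\sum_{A\ne A'}\bigl((1-p)^{-|A\cap A'|}-1\bigr).$$

Pairs with $|A\cap A'|\le K2^{-\sqrt n}$ contribute $o(1)$. For fixed $A$, any other $A'$ is determined by an affine subspace of $A$ of codimension at most $\sqrt n$ and at most $\sqrt n$ further points. There are $e^{O(n^{3/2})}$ such sets, and each has $|A\cap A'|\le K/2$. Their total contribution is at most $Nq^{3/2}e^{O(n^{3/2})}=o(1)$. Thus $\Pr[X=0]\to\exp(-e^{-y})$. Since $d^2/K=2r_0d$, part (ii) follows.

*Part (i).* Take $p_-=(\ln N-n)/K$. By (ii) and Proposition 7, with probability tending to one we have both $h(\Omega(p_-))=0$ and $\Omega(p_-)\in\mathcal G_n$. For $m\le|\Omega(p_-)|$, inequality (3) is then immediate from (2).

For larger $m$, let $H$ be traceless and Hermitian, with $n_+(H)\le r$ and $\|H\|_1=1$.- If $\sum_{\Omega(p_-)}\widehat H(w)^2>cn^2$, then $\|Q_{\Omega_m}H\|_F^2/\|H\|_F^2\ge cn^2/d$.
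- Otherwise Proposition 7 gives $\|H-D/(2r_0)\|_1\le\gamma$. By (1), every coefficient of $H$ on the support of $D$ has modulus at least $1-\gamma$. Hence
$$\frac{\|Q_{\Omega_m}H\|_F^2}{\|H\|_F^2}\ge\frac{(1-\gamma)^2h(\Omega_m)}{d\bigl((2r_0)^{-1/2}+\gamma\bigr)^2}\ge(1-\delta)\frac{h(\Omega_m)}K$$
when $\gamma$ is small enough.

After adjusting $c$, this and (2) prove (3). One label raises $h$ by at most one, so $h(\Omega_{T_r})=1$. This gives the constants at step $T_r$.

*Part (iii).* Take $1<x'<x$ and $p=x'\ln N/K$. The exponential Markov inequality and a union bound give
$$\Pr[h(\Omega(p))\le c'n^2]\le N\exp\bigl(\theta c'n^2-(1-e^{-\theta})x'\ln N\bigr).$$
This tends to zero if $\theta$ is large and then $c'>0$ is small. By (3) and monotonicity, $B(\Omega_m,r)^2=O(K/n^2)=O(d^2/m)$. ∎

The standard passage from strict-completeness to convex estimation [1, 3] now applies from the first step at which universal recovery is possible.

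**Corollary 8 (Convex recovery at the transition).** *Fix $r$. With probability tending to one, the following holds for all $m\ge T_r$, all states $\rho$ of rank at most $r$, and all data $Y$ with $\|Y-Q_{\Omega_m}\rho\|_F\le\varepsilon$. Any density matrix $\widetilde\rho$ minimizing $\|Q_{\Omega_m}\widetilde\rho-Y\|_F$ satisfies*
$$\|\widetilde\rho-\rho\|_F\le(2+o(1))\sqrt K\,\varepsilon.$$

*Proof.* Comparison with the feasible point $\rho$ gives $\|Q_{\Omega_m}(\widetilde\rho-\rho)\|_F\le2\varepsilon$. Now use $B(\Omega_m,r)\le B(\Omega_{T_r},r)$ and Theorem 1. ∎

## 8 Scope, checks and open questions

For $n=3$ and $r=1$, the formula for $N$ gives $945$. This agrees with the number of minimal failing sets recorded in [6, 8]. No proof above depends on computation.

The constant $c(r,\delta)$ comes from compactness and is not explicit. Theorem 1 determines the asymptotics of $B$ and $C$ while $h(\Omega_m)=o(n^2)$. At a fixed multiple $x>1$ of the threshold it determines only their order. These are constants in coefficient space, and they do not include the statistical cost of estimating the coefficients.

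Three questions are not settled here. The first is whether the three transitions still coincide when $r$ grows with $n$. The second is the corresponding stability law for cyclic Weyl systems. The third is how many coefficients a designed pattern needs: Theorem 1 concerns typical patterns and gives only an upper bound on that minimum.
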